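# Exact Limits of Online Data Release under a Per-Step Information Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence information privacy protects a correlated stream by allowing each release to change an observer's belief by a factor of at most $e^{\pm\epsilon}$. We study how much long-run utility this per-step constraint permits when the law of the stream is known. For every finite-alphabet stream, we prove a lower bound on the probability of failing to recover the first $k$ symbols from $n$ releases. A single mechanism with real-valued output meets this bound within a factor $O_\epsilon(kn)$, for all $k\le n$ at once. This gives the exact error exponent with delay for Markov chains with positive transition probabilities. For unstable linear streams with nondegenerate Gaussian noise, we find the exact budget threshold for bounded error moments, in every dimension and for every batch size. With at most four unstable eigenvalues and spectral radius $\rho$, the mean-square threshold for instantaneous release is $\cosh(\epsilon/2)=\rho^2$.

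## I. Introduction

Services that consume location, sensor or click data need it as it is produced, and their observers accumulate evidence over time. Jiang, Li and Tandon [1] introduced Sequence Information Privacy (SIP) for this setting, extending information privacy [2]. They enforce it by bounding the *instantaneous information leakage* (IIL) of each release, and they choose each release to minimize the current distortion.

This leaves open how far the utility can be improved under the same constraint, since a release also changes the belief from which all later releases start. The optimal mechanism solves a control problem on beliefs about the entire stream. The linear composition theorem of [1] says little about that problem. For a fixed secret bit, it allows the error probability to fall as $e^{-\epsilon n}$. We show that the best possible decay is $\cosh(\epsilon/2)^{-n}$, up to a factor $O_\epsilon(n)$.

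We make three contributions.

- We give a mechanism whose one output answers *every* interval query with exactly the accuracy of $\epsilon$-randomized response (Theorem 1).
- We prove a nonasymptotic lower bound on the reconstruction error for every finite-alphabet stream. Our mechanism, which releases real numbers, matches it up to a polynomial factor (Theorem 2).
- For unstable linear Gaussian streams, we determine the budget threshold for tracking with bounded $\eta$-th moment (Theorem 3), and the exact gain from batching (Corollary 3).

## II. System and Threat Model

### A. System Setup

The stream $X_1,X_2,\dots$ has a known law. At time $t$, the mechanism draws $Y_t$ from a kernel $a_t(\cdot\mid x_1^t,y_1^{t-1})$, independently of future data given these arguments. Logarithms are natural.

We allow any output alphabet, and the receiver may post-process the releases. In [1], $Y_t$ lies in the data alphabet and is itself the estimate. All our lower bounds cover that case. Our mechanism for linear streams can be put in that form, but our finite-alphabet mechanism uses a larger output alphabet.

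### B. Adversary Model

The adversary sees all releases and knows both the law of the stream and the mechanism. Its *belief* is the posterior given the releases so far.

## III. Privacy Definition and Comparison with Existing Results

### A. Instantaneous Information Leakage

Let $\bar a_t(\cdot\mid y_1^{t-1})$ be the law of $Y_t$ given only the earlier releases. By Bayes' rule, the constraint of [1] takes the following form.

**Definition 1.** For $\epsilon>0$, a mechanism is *$\epsilon$-IIL* if, for all times and histories,
$$e^{-\epsilon}\,\bar a_t(\cdot\mid y_1^{t-1})\le a_t(\cdot\mid x_1^t,y_1^{t-1})\le e^{\epsilon}\,\bar a_t(\cdot\mid y_1^{t-1}).$$

Our results concern this per-step constraint. It implies $n\epsilon$-SIP over $n$ steps [1], but is stronger.

For any event $F$ determined by the stream, the law of $Y_t$ given $F$ and $Y_1^{t-1}$ is a mixture of the kernels $a_t$. Hence $q_t=\Pr(F\mid Y_1^t)$ is a martingale with
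$$e^{-\epsilon}q_{t-1}\le q_t\le e^{\epsilon}q_{t-1}.\tag{1}$$

Put $\theta=1/(1+e^\epsilon)$, the flip probability of binary randomized response. Let $\xi,\xi_1,\xi_2,\dots$ be independent signs with $\Pr(\xi=1)=1-\theta$, and let $S_N=\xi_1+\dots+\xi_N$. Define
$$\Gamma(s)=-\log E\,e^{-s\epsilon\xi}=\log\frac{\cosh(\epsilon/2)}{\cosh((\frac12-s)\epsilon)},\qquad C=\Gamma'(0)=\epsilon\tanh\frac\epsilon2,$$
$$J(r)=\max_{0\le s\le1/2}\,[\Gamma(s)-sr],\qquad r\ge0.$$

The function $J$ is nonincreasing and $\frac12$-Lipschitz. It vanishes exactly on $[C,\infty)$, and $J(0)=\log\cosh(\epsilon/2)$. For $0\le\mu\le C$ and $p=(1+\mu/\epsilon)/2$, the binary divergences satisfy
$$\mathrm{KL}(p\|1-\theta)=J(\mu),\qquad \mathrm{KL}(p\|\theta)=J(\mu)+\mu.\tag{2}$$

### B. Comparison with Existing Results

**Conditional randomized response.** Algorithm 1 in the arXiv version of [1] samples from the belief $\beta$ with probability $e^{-\epsilon}$, and otherwise reports the truth. A truthful output $x$ multiplies the belief in $x$ by $e^{-\epsilon}+(1-e^{-\epsilon})/\beta(x)$. This exceeds $e^\epsilon$ when $0<\beta(x)<\theta$, so the algorithm is not $\epsilon$-IIL in general. Our mechanism keeps the mixture and blurs the truthful branch.

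**Local differential privacy (LDP).** Two-level noise densities are known LDP randomizers, including on the circle [3]. We use one on the quantiles of the belief. Lemma 3 uses the representation of an indistinguishable pair of laws by randomized response, due to Kairouz, Oh and Viswanath [4].

**Feedback communication.** Transmitting a posterior quantile is the idea of Horstein [5] and of posterior matching [6], which has also been applied to streams [7]. The closest analysis is by Li and El Gamal [8], who use random cyclic shifts. Their achievable exponent involves an ideal moment generating function and a correction for intermediate posterior values. In our setting, Theorem 1 removes the need for a correction, and Theorem 2 proves the ideal exponent optimal over all adaptively chosen $\epsilon$-IIL kernels.

**Tracking unstable sources.** Over a noiseless channel, the threshold is a data rate [9]. Over a noisy channel, it is governed by the anytime capacity of Sahai and Mitter [10], for which no general closed form is known (see [11] for upper bounds). Theorem 3 gives an explicit threshold for the IIL constraint.

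## IV. Utility-Privacy Tradeoff for Instantaneous Release

### A. Quantile Randomized Response Mechanism

Let $Z$ be a function of $(X_1^t,Y_1^{t-1})$ with values in a finite ordered set or in $\mathbb N$. *Quantile randomized response* (QRR) on $Z$ works as follows.

1. Divide the circle $\mathbb R/\mathbb Z$ into consecutive arcs of lengths $\Pr(Z=z\mid Y_1^{t-1})$, in the order of $z$.
2. Draw $U$ uniformly from the arc of the true value.
3. With probability $e^{-\epsilon}$, release a uniform point of the circle. Otherwise release $U+\zeta$, where $\zeta$ is uniform on $[-\theta/2,\theta/2]$.

**Theorem 1.** *QRR is $\epsilon$-IIL. For every interval $I$ of values of $Z$ with belief in $(0,1)$, there is a set $T_I$ such that, given the earlier releases,*
$$\Pr(Y_t\notin T_I\mid Z\in I)=\Pr(Y_t\in T_I\mid Z\notin I)=\theta.$$

All proofs are in the appendices.

### B. Finite-Alphabet Streams

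For $k\le n$, let $P_e(k,n)$ be the least probability of error in guessing $X_1^k$ from $Y_1^n$. For $t\le k$, let $\pi_t$ be the conditional probability of the realized $X_t^k$ given $X_1^{t-1}$. Define
$$H_N(\omega)=E\min\{1,\omega e^{-\epsilon S_N}\},\qquad b_t=E\,H_{n-t+1}(1/\pi_t-1).$$

**Theorem 2.** *There is $c_\epsilon>0$, depending only on $\epsilon$, such that for every finite-alphabet stream and all $k\le n$, every $\epsilon$-IIL mechanism has*
$$P_e(k,n)\ge\frac{c_\epsilon}{n}\max_{t\le k}b_t.$$
*QRR on $Z=X_1^t$, ordered lexicographically, has $P_e(k,n)\le\sum_{t\le k}b_t$. It is therefore within a factor $kn/c_\epsilon$ of the optimum for all $k\le n$ simultaneously.*

**Corollary 1.**

*(a) If $X_1$ is uniform on $\lceil e^{nr}\rceil$ values, with $r>0$, the optimal $P_e(1,n)$ is $e^{-nJ(r)+o(n)}$.*

*(b) Let the stream be a Markov chain on at least two states, with transition probabilities $P_{ij}>0$. Let $\Lambda(s)$ be the logarithm of the spectral radius of $[P_{ij}^{1-s}]$. Then*
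$$\lim_{D\to\infty}-\frac1D\log\ \inf_{\epsilon\text{-IIL}}\ \sup_kP_e(k,k+D)=\alpha:=\max\{\Gamma(s):0\le s\le\tfrac12,\ \Lambda(s)\le\Gamma(s)\}.$$
*QRR attains $\alpha$, which is positive exactly when the entropy rate is below $C$.*

These results show where context-aware privacy gains over LDP.

- For one fixed bit, it gains nothing in the exponent. Repeated $\epsilon$-LDP randomized response already attains $J(0)$, which is optimal by Lemma 2.
- For many bits, it gains a factor of two in budget as $\epsilon\to0$. QRR supports any rate below $C\sim\epsilon^2/2$. Under $\epsilon$-LDP, the log ratio of posterior to prior has range at most $\epsilon$, so Hoeffding's lemma limits each release to $\epsilon^2/8$ nats.

### C. Linear Gaussian Streams

Let $X_0=0$ and $X_t=AX_{t-1}+W_t$ in $\mathbb R^d$, where the $W_t$ are i.i.d. centered Gaussian vectors with nonsingular covariance. Suppose that $A$ has $m\ge1$ eigenvalues outside the unit circle, counted with multiplicity. Write their moduli as $e^{\lambda_1}\ge\dots\ge e^{\lambda_m}$, and put
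$$\rho=e^{\lambda_1},\qquad R(v)=\sum_{i=1}^m(\lambda_i-v)_+.$$

For $\eta>0$, call the stream *$\eta$-trackable* if some $\epsilon$-IIL mechanism admits estimates $\hat X_t(Y_1^t)$ with $\sup_tE|X_t-\hat X_t|^\eta<\infty$. Throughout, $|\cdot|$ is the maximum norm.

**Theorem 3.** *The stream is $\eta$-trackable if*
$$\eta v<J(R(v))\quad\text{for all }v\in[0,\lambda_1].\tag{3}$$
*Conversely, $\eta$-trackability implies (3) with $\le$ in place of $<$.*

**Corollary 2.** *Let $\epsilon^*(A)$ be the infimum of the budgets satisfying (3). The stream is $\eta$-trackable for $\epsilon>\epsilon^*(A)$, and is not for $\epsilon<\epsilon^*(A)$.*

*(a) If $m\le2\eta$, then $\epsilon^*(A)=2\operatorname{arccosh}(\rho^\eta)$.*

*(b) If $m>2\eta$ and all $\lambda_i$ are equal, then $\epsilon^*(A)$ solves*
$$\frac{\cosh(\epsilon/2)}{\cosh((\frac12-\frac\eta m)\epsilon)}=\rho^\eta.$$

For squared error, up to four unstable modes therefore have the same threshold as the fastest one alone. Over a noiseless channel, their rates would add.

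## V. Utility-Privacy Tradeoff for Batched Release

In the batched model of [1], one release follows each group of $w$ samples, and Definition 1 is imposed on that release with budget $w\epsilon$. The receiver may estimate a batch after seeing its release.

**Corollary 3.** *For the streams of Section IV-C, the threshold on the per-sample budget $\epsilon$ is $\epsilon^*(A^w)/w$. If $m\le2\eta$, it equals $\frac2w\operatorname{arccosh}(\rho^{\eta w})$, which decreases to $2\eta\log\rho$ as $w\to\infty$.*

## VI. Numerical Results

Consider $X_t=1.01X_{t-1}+W_t$ with squared error. Corollary 3 gives these thresholds.

| Batch size $w$ | 1 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|
| Per-sample budget | 0.400 | 0.130 | 0.054 | 0.040 |

For $w=1$, the mutual information condition $C\ge\log1.01$ requires only $\epsilon\ge0.141$. The true threshold is nearly three times as large.

## VII. Conclusion and Future Work

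Under a per-step IIL budget, QRR attains the optimal reconstruction exponents for finite-alphabet streams and the optimal tracking threshold for linear Gaussian streams. We have not determined whether the polynomial factor in Theorem 2 is needed, or whether tracking is possible exactly at the threshold. The optimal exponents for releases confined to a finite data alphabet also remain open.

## Appendix A: Proof of Theorem 1

Condition on the earlier releases. Then $U$ is uniform on the circle, and so is $Y_t$. Given $U$, the density of $Y_t$ takes the two values $e^{-\epsilon}$ and $e^{-\epsilon}+(1-e^{-\epsilon})/\theta=e^\epsilon$. Averaging over $U$ given the data proves the IIL bound.

The event $Z\in I$ says that $U$ lies in an arc of some length $q$. Taking complements if necessary, assume $q\le\frac12$. Let $T_I$ be this arc extended by $\theta(1-2q)/2$ at each end. Its length is $\ell=q+\theta(1-2q)$.

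Given $Z\in I$, the pair $(U,\zeta)$ is uniform on a $q\times\theta$ rectangle. The event $U+\zeta\notin T_I$ consists of two corner triangles with legs $q\theta$. There is no wraparound, since $q+\theta<1$. This event thus has probability $q\theta$, and
$$\Pr(Y_t\notin T_I\mid Z\in I)=e^{-\epsilon}\big(1-\theta-q(1-2\theta)\big)+(1-e^{-\epsilon})q\theta=\theta.$$
The last equality uses $1-\theta=e^\epsilon\theta$. Finally, $\Pr(Y_t\in T_I)=\ell=q(1-\theta)+(1-q)\theta$, which forces the other error probability to be $\theta$. ∎

We use Theorem 1 through the following lemma. Let $\phi_s(q)=q^{1-s}(1-q)^s$, with $\phi_0(q)=q$.

**Lemma 1.** *Let $q>0$ and $q'$ be the beliefs in $F=\{Z\in I\}$ before and after a QRR release. Put $\omega=(1-q)/q$ and $\omega'=(1-q')/q'$. Given the earlier releases, for concave $h$ and $0\le s\le\frac12$,*
$$E[h(\omega')\mid F]\le E\,h(\omega e^{-\epsilon\xi}),\qquad E\,\phi_s(q')\le e^{-\Gamma(s)}\phi_s(q).$$

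*Proof.* The case $q=1$ is trivial. Otherwise let $\xi=1$ if $Y_t\in T_I$, and $\xi=-1$ if not. Given $F$, this sign has the required law. The ratio $\omega'/\omega$ is the likelihood ratio of $F^c$ to $F$, and both densities are positive. So Theorem 1 gives $E[\omega'\mid F,\xi]=\omega e^{-\epsilon\xi}$, and Jensen's inequality gives the first claim. The second follows from $E\phi_s(q')=q\,E[(\omega')^s\mid F]$. ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** Fix $x_1^k$ of positive probability. Let $p_t=\Pr(x_t\mid x_1^{t-1})$ and $\pi_t=p_t\cdots p_k$, with $p_t=\pi_t=1$ for $t>k$. Let $F_t$ be the event that the stream agrees with $x$ through time $\min(t,k)$. This is a lexicographic interval for $X_1^t$.

Let $\omega_t$ be the odds against $F_t$ given $Y_1^t$, with $\omega_0=0$. Just before release $t$, the odds against $F_t$ are $(\omega_{t-1}+1-p_t)/p_t$. Set
$$u_t=E\big[H_{n-t}(\omega_t/\pi_{t+1})\mid X_1^k=x_1^k\big].$$
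By causality, given $Y_1^{t-1}$, the law of $Y_t$ under this conditioning is its law given $F_t$. Each $H_N$ is nondecreasing, concave and zero at zero, hence subadditive. Lemma 1 gives
$$u_t\le E\Big[H_{n-t+1}\Big(\frac{\omega_{t-1}+1-p_t}{\pi_t}\Big)\Bigm|X_1^k=x_1^k\Big]\le u_{t-1}+H_{n-t+1}(1/\pi_t-1).$$
The last term vanishes for $t>k$, and $u_0=0$. The maximum posterior guess can err only if $\omega_n\ge1$, which has conditional probability at most $u_n$. Sum over $t$ and average over $x$.

**Lower bound.** Let
$$B_N(q)=E\min\{q,(1-q)e^{-\epsilon S_N}\}=qH_N(1/q-1).$$
This is the Bayes error for a bit with prior $q$ after $N$ randomized responses. It is concave and symmetric about $\frac12$.

**Lemma 2.** *There is $c>0$, depending only on $\epsilon$, with the following property. If an event of the stream has current belief $q$, its belief $q_N$ after $N\ge1$ further $\epsilon$-IIL releases satisfies*
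$$E\min\{q_N,1-q_N\}\ge cB_N(q)/N.$$

*Proof.* For integers $j\ge0$, define
$$f_N(e^{-\epsilon j})=e^{-\epsilon j}\Pr\Big(\max_{0\le i\le N}S_i<j\Big).$$
Interpolate linearly and set $f_N(0)=0$. Then $f_0(q)=\min\{q,(1-q)/(e^\epsilon-1)\}$. Conditioning on $\xi_1$ shows that
$$f_{N+1}(q)=\theta f_N(e^\epsilon q)+(1-\theta)f_N(e^{-\epsilon}q)\qquad(q\le e^{-\epsilon}).$$
The right side is the value at $q$ of the chord of $f_N$ over $[e^{-\epsilon}q,e^\epsilon q]$. On $[e^{-\epsilon},1]$, the function $f_{N+1}$ is the chord of $f_N$ over $[e^{-2\epsilon},1]$.

Let $g_j$ be the slope of $f_N$ on $[e^{-\epsilon(j+1)},e^{-\epsilon j}]$. The corresponding slope of $f_{N+1}$ is $(1-\theta)g_{\max(j-1,0)}+\theta g_{j+1}$. By induction the slopes are nondecreasing in $j$, so every $f_N$ is concave.

By (1), one release moves the belief from $q$ to a point $q_1$ of mean $q$ inside the interval of the relevant chord. Hence $Ef_N(q_1)\ge f_{N+1}(q)$. Iterating,
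$$E\min\{q_N,1-q_N\}\ge\min\{1,e^\epsilon-1\}\,f_N(q).$$

It remains to compare $f_N$ with $B_N$. Fix $j\ge1$. If $S_N<j$, cyclically shift the steps to start after a maximizer of $S_i-iS_N/N$. The $i$-th partial sum is then at most $iS_N/N<j$. Therefore
$$\Pr(S_N<j)\le N\Pr\big(\max_iS_i<j\big).$$

For $z\ge-1$ of the parity of $N$, the binomial formula gives $\Pr(S_N=z+2)\le e^\epsilon\Pr(S_N=z)$. Summing a geometric series from the largest such $z$ below $j$ yields
$$E\min\{1,e^{\epsilon(j-S_N)}\}\le K\Pr(S_N<j),\qquad K=1+\frac{e^{2\epsilon}}{e^\epsilon-1}.$$
Thus $B_N\le KNf_N$ at $e^{-\epsilon j}$.

By taking complements we may assume $0<q\le\frac12$. Choose $j\ge1$ with $\bar q=e^{-\epsilon j}\le q<e^\epsilon\bar q$. Concavity gives $B_N(q)\le e^\epsilon B_N(\bar q)$ and $f_N(q)\ge f_N(\bar q)/2$. So $B_N(q)\le2e^\epsilon KNf_N(q)$. ∎

Now write $q_t(x)=\Pr(X_1^k=x\mid Y_1^t)$. We have
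$$1-\max_xq_n(x)\ge\tfrac12\sum_x\min\{q_n(x),1-q_n(x)\}.$$
Apply Lemma 2 to each $x$, starting at time $t-1$ with $N=n-t+1$. This gives
$$P_e(k,n)\ge\frac c{2n}\,E\,H_N\big(1/q_{t-1}(X_1^k)-1\big).$$
Causality gives $q_{t-1}(X_1^k)\le\pi_t$, so the expectation is at least $b_t$. ∎

## Appendix C: Proof of Corollary 1

We use a consequence of the Gärtner–Ellis theorem and Varadhan's lemma [12]. If $\frac1D\log Ee^{sZ_D}\to\psi(s)$ for a finite differentiable function $\psi$ on $\mathbb R$, then
$$\frac1D\log E\min\{1,e^{Z_D}\}\to\min_{0\le s\le1}\psi(s).\tag{4}$$
Part (a) follows from Theorem 2 with $k=1$, equation (4), and $\Gamma(s)=\Gamma(1-s)$.

For (b), $\Gamma-\Lambda$ is strictly concave and vanishes at zero. Its derivative there is $C$ minus the entropy rate. So the feasible values of $s$ form an interval starting at zero, with $\Lambda<\Gamma$ in its interior. This proves the positivity claim.

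For $s\in(0,\frac12]$ with $\Lambda(s)<\Gamma(s)$, Perron–Frobenius theory gives a constant $K_s$ such that
$$b_t\le E[\pi_t^{-s}]\,e^{-(n-t+1)\Gamma(s)}\le K_s\,e^{-(k-t+1)(\Gamma(s)-\Lambda(s))}e^{-D\Gamma(s)}.$$
The sum over $t$ is $O(e^{-D\Gamma(s)})$ uniformly in $k$, so QRR attains $\alpha$.

For the converse, take $k=\lceil\nu D\rceil$ with $\nu>0$. For large $D$, every path has $\pi_1\le\frac12$, so $1/\pi_1-1\ge1/(2\pi_1)$. Applying (4) to $Z_D=-\log\pi_1-\epsilon S_{k+D}$ gives
$$\liminf_D\frac1D\log b_1\ge\min_{0\le s\le1}\big[\nu(\Lambda(s)-\Gamma(s))-\Gamma(s)\big].$$
The bracket is convex in $s$ and affine in $\nu$. By the minimax theorem, and because $\Gamma$ is largest at $\frac12$, the supremum of the right side over $\nu$ is $-\alpha$. Theorem 2 completes the proof. ∎

## Appendix D: Proof of Necessity in Theorem 3

The next lemma turns a bound on the unconditional law of a stopping time into a bound for a fixed input.

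**Lemma 3.** *Fix an $\epsilon$-IIL mechanism, an input $x_1^n$, an integer $0\le t_0\le n$ and $\mu\in[0,C]$. Let $\kappa\ge t_0$ be a stopping time of the releases such that*
$$\sum_{t=t_0}^ne^{(t-t_0)(J(\mu)+\mu)}\Pr(\kappa=t)\le\tfrac14e^{-2\epsilon\sqrt n}.\tag{5}$$
*Then $\Pr(\kappa>n\mid X_1^n=x_1^n)\ge\frac12e^{-\epsilon t_0-nJ(\mu)-2\epsilon\sqrt n}$.*

*Proof.* By Definition 1,
$$K_+=\frac{(1-\theta)a_t-\theta\bar a_t}{1-2\theta},\qquad K_-=\frac{(1-\theta)\bar a_t-\theta a_t}{1-2\theta}$$
are probability kernels. They satisfy $a_t=(1-\theta)K_++\theta K_-$ and $\bar a_t=\theta K_++(1-\theta)K_-$.

Generate each $Y_t$ by drawing an independent sign and using the corresponding kernel. We compare three laws for the signs.

- Under $P_0$, a plus has probability $\theta$. The releases have their unconditional law.
- Under $P_1$, a plus has probability $1-\theta$. The releases have their law given $x_1^n$.
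- Under $\tilde P$, a plus has probability $\theta$ through time $t_0$, and $(1+\mu/\epsilon)/2$ afterwards.

Let $G$ be the event that all partial sums of the signs after $t_0$ stay within $2\sqrt n$ of their $\tilde P$-means. Kolmogorov's inequality gives $\tilde P(G)\ge\frac34$.

The log likelihood ratios are affine in these sums, with slopes at most $\epsilon$ in absolute value. By (2), on $G$ the ratio $d\tilde P/dP_0$ for the first $t$ steps is at most $e^{(t-t_0)(J(\mu)+\mu)+2\epsilon\sqrt n}$. So (5) gives $\tilde P(G,\kappa\le n)\le\frac14$, and hence $\tilde P(G,\kappa>n)\ge\frac12$. On $G$ we also have $d\tilde P/dP_1\le e^{\epsilon t_0+nJ(\mu)+2\epsilon\sqrt n}$, which proves the lemma. ∎

Here and in Appendix E we use Yamamoto's theorem [13]: the $n$-th root of the $i$-th largest singular value of $A^n$ converges to the $i$-th largest eigenvalue modulus of $A$.

Suppose that $\sup_tE|X_t-\hat X_t|^\eta<\infty$, with $\hat X_0=0$. Fix $v\in(0,\lambda_1)$, and put $t_*=(1-v/\lambda_1)n$. Let $c_t=A^{n-t}\hat X_t$ be the prediction of $X_n$ at time $t$. The vectors
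$$\hat X_t-A\hat X_{t-1}=(\hat X_t-X_t)+A(X_{t-1}-\hat X_{t-1})+W_t$$
have bounded $\eta$-th moments. Therefore $E|c_t-c_{t-1}|^\eta\le e^{\eta\lambda_1(n-t)+o(n)}$, uniformly in $t\le n$.

Choose $t_0\le\lceil t_*\rceil$. Call $t\in[t_0,n]$ a *jump* if $t=t_0$ or $|c_t-c_{t-1}|>e^{nv}/n$. By Markov's inequality,
$$\Pr(t\text{ is a jump})\le e^{-\eta\lambda_1(t-t_*)_++o(n)}.$$
For $z\in\mathbb R^d$, let $\kappa_z$ be the first jump with $|c_t-z|\le2e^{nv}$, or $\infty$ if there is none. After the last jump, the prediction moves by at most $e^{nv}$ in total. So $\kappa_z>n$ implies $|\hat X_n-z|>e^{nv}$.

The vector $X_n$ is $A^{n-1}W_1$ plus an independent vector. Yamamoto's theorem and the Gaussian density bound along the principal axes of $A^{n-1}W_1$ give
$$\sup_c\Pr(|X_n-c|\le2e^{nv})\le e^{-nR(v)+o(n)}.$$
Take $\kappa=\kappa_{x_n}$ in (5), and average over $x_1^n$ drawn from the law of the stream. The probabilities in (5) are unconditional, so the average of the left side is at most
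$$V_n=e^{o(n)}\sum_{t=t_0}^n\exp\big\{(t-t_0)(J(\mu)+\mu)-nR(v)-\eta\lambda_1(t-t_*)_+\big\}.$$
If $V_n$ is exponentially small, then for large $n$, (5) holds on a set of inputs of probability at least $\frac12$. Lemma 3 then gives
$$E|X_n-\hat X_n|^\eta\ge\tfrac14\exp\{n\eta v-\epsilon t_0-nJ(\mu)-2\epsilon\sqrt n\}.\tag{6}$$

*Step 1: $\eta\lambda_1\le J(0)$.* Suppose otherwise, and take $\mu=0$ and $t_0=\lceil t_*\rceil$. Then $V_n\le e^{-nR(v)+o(n)}$, with $R(v)>0$. So (6) forces $\eta v\le\epsilon(1-v/\lambda_1)+J(0)$. Letting $v\uparrow\lambda_1$ gives a contradiction.

*Step 2: $\eta v\le J(R(v))$ for $0<v<\lambda_1$.* Suppose otherwise, and abbreviate $R=R(v)$ and $J=J(R)$. Take $t_0=0$ and $\mu=\min(R,C)$, so that $J(\mu)=J$. At $t=xn$, the exponent in $V_n$ divided by $n$ is at most
$$x(J+R)-R-\eta\lambda_1(x-t_*/n)_+.$$
This piecewise linear function equals $-R<0$ at $x=0$, and $J-\eta v<0$ at $x=1$. At its breakpoint it equals $[(\lambda_1-v)J-vR]/\lambda_1$. That value is also negative, since Step 1 and the Lipschitz bound give
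$$(\lambda_1-v)J<v\,\eta(\lambda_1-v)\le v\,(J(0)-J)\le vR/2.$$
So $V_n$ is exponentially small and the right side of (6) diverges, a contradiction.

The case $v=0$ is trivial. ∎

## Appendix E: Proof of Sufficiency in Theorem 3

**The mechanism.** Consider the nested cubes $3^j(z+[-\frac12,\frac12)^d)$, for $j\ge0$ and $z\in\mathbb Z^d$. Those with $z=0$ are called *central*, and they exhaust $\mathbb R^d$. Enumerate the unit cubes depth first, completing each central cube before leaving it. Every cube is then an interval of the enumeration.

Work in blocks of $N$ steps. At the start $t$ of a block, let $\hat X_t$ be the current estimate, with $\hat X_0=0$. Put $V=A^N(X_t-\hat X_t)$. At each of the next $N$ steps, apply QRR to the index of the unit cube containing $V$.

At the end of the block, call a cube *heavy* if its posterior mass exceeds $\frac12$. Heavy cubes exist and form a chain. Let $c$ be the center of the smallest one, and set $\hat X_{t+N}=A^N\hat X_t+c$. Within the block, use $\hat X_{t+i}=A^i\hat X_t$.

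**A potential.** Condition on $Y_1^t$. Put $\tau_0=1$ and $\tau_i=\Pr(|X_t-\hat X_t|\ge3^{i-1})$ for $i\ge1$. Then
$$\Phi_t:=\sum_{i\ge0}3^{i\eta}\sqrt{\tau_i}\ \ge\ E\big[|X_t-\hat X_t|^\eta\mid Y_1^t\big].$$
Let $\Delta_j$ be one minus the largest final posterior mass of a cube of side $3^j$. If a heavy cube of this side exists, it contains $c$. If none exists, then $\Delta_j\ge\frac12$. In both cases, the event $|V-c|\ge3^j$ has posterior probability at most $2\Delta_j$.

The new error is $V-c+W'$, where the Gaussian vector $W'=\sum_{i=1}^NA^{N-i}W_{t+i}$ is independent of $V$ and $Y_1^{t+N}$. For $i\ge2$, the new value of $\tau_i$ is therefore at most $2\Delta_{i-2}+\Pr(|W'|\ge3^{i-2})$. So, for a finite constant $K_N$,
$$\Phi_{t+N}\le K_N+\sqrt2\,9^\eta\sum_{j\ge0}3^{j\eta}\sqrt{\Delta_j}.\tag{7}$$

**One scale.** Fix $j$. For cubes $Q$ of side $3^j$, let $q_Q$ and $q'_Q$ be the masses before and after the block. For any exponents $s_Q\in[0,\frac12]$,
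$$\sqrt{\Delta_j}\le2\sum_Q\phi_{s_Q}(q'_Q).$$
Indeed, a heavy cube alone contributes at least $\sqrt{\Delta_j}/2$ to the sum. Without one, the sum is at least $1$.

Choose $s_Q=\frac12$ for the central cube $Q_0$. For every other cube, choose the minimizer in
$$g(q)=\min_{0\le s\le1/2}e^{-N\Gamma(s)}q^{1-s}$$
at $q=q_Q$. Applying Lemma 1 at each of the $N$ steps gives
$$E\sqrt{\Delta_j}\le2e^{-NJ(0)}\sqrt{1-q_{Q_0}}+2\sum_{Q\ne Q_0}g(q_Q).\tag{8}$$

Split the old error into the shells $\{|x|<1\}$ and $\{3^{i-1}\le|x|<3^i\}$, $i\ge1$. Shell $i$ has mass at most $\tau_i$. Put $h=j-i$, and let $\sigma_l$ be the singular values of $A^N$. The image of shell $i$ under $A^N$ meets at most
$$M_h=K_d\prod_{l=1}^d\max\{1,3^{-h}\sigma_l\}$$
cubes of side $3^j$, where $K_d\ge1$ depends only on $d$. The image lies in $Q_0$ if $h\ge h_N:=\log_3(2\|A^N\|)$.

The function $g$ is concave and zero at zero, hence subadditive, so we may treat the shells separately. By Hölder's inequality, shell $i$ contributes to $\sum_Qg(q_Q)$ at most
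$$\min_{0\le s\le1/2}e^{-N\Gamma(s)}M_h^s\,\tau_i^{1-s}\le\sqrt{\tau_i}\,e^{-NJ(N^{-1}\log M_h)}.$$
The central term in (8) obeys the same bound, because $\sqrt{1-q_{Q_0}}\le\sum_{i:\,j-i<h_N}\sqrt{\tau_i}$ and $J\le J(0)$. Summing over $j$,
$$\sum_j3^{j\eta}E\sqrt{\Delta_j}\le4\chi_N\Phi_t,\qquad\chi_N=\sum_{h\in\mathbb Z,\ h<h_N}3^{h\eta}e^{-NJ(N^{-1}\log M_h)}.\tag{9}$$

**Contraction.** By (3) and continuity,
$$\gamma=\min_{0\le v\le\lambda_1}[J(R(v))-\eta v]>0.$$
Fix a small $\delta>0$, and write $v=h\log3/N$. The terms of $\chi_N$ with $v<-\delta$ sum to $O(e^{-N\eta\delta})$.

For large $N$, the remaining $O(N)$ terms have $-\delta\le v\le\lambda_1+\delta$. For these terms, Yamamoto's theorem gives $N^{-1}\log M_h\le R(v_+)+O(\delta)$. Since $J$ is Lipschitz, each of them is at most $e^{-N(\gamma-O(\delta))}$. Hence $\chi_N\to0$.

For a large fixed $N$, (7) and (9) now give
$$E[\Phi_{t+N}\mid Y_1^t]\le K_N+\Phi_t/2.$$
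Since $\Phi_0=1$, the $\eta$-th moments are bounded at block ends, and therefore at all times. ∎

To release in the data alphabet, output $\lfloor\hat X_t\rfloor+Y_te_1$, viewing $Y_t$ in $[0,1)$. This vector is within distance $1$ of $\hat X_t$. The old and new release histories determine each other at every time, so the IIL is unchanged.

## Appendix F: Proofs of Corollaries 2 and 3

*Corollary 2.* Both $C$ and $\Gamma(s)$, for $0<s\le\frac12$, increase strictly and without bound in $\epsilon$. Suppose that the weak form of (3) holds at $\epsilon$. Then $J(R(v))>0$ for $v>0$, and so $R(0)\le C$. Hence (3) holds at every larger budget. With Theorem 3, this proves the threshold statement.

For (a), condition (3) at $v=\lambda_1$ reads $\eta\lambda_1<J(0)$. This implies all the other conditions, since
$$J(R(v))\ge J(0)-\tfrac m2(\lambda_1-v)\ge J(0)-\eta\lambda_1+\eta v.$$

For (b), take $s=\eta/m$. Then
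$$J(R(v))-\eta v\ge\Gamma(s)-\eta\lambda_1,$$
with equality if $R(v)=\Gamma'(s)$. So (3) holds when $\Gamma(s)>\eta\lambda_1$. When $\Gamma(s)<\eta\lambda_1$, concavity gives $0<\Gamma'(s)\le\Gamma(s)/s<m\lambda_1$. The equality case then occurs for some $v\in(0,\lambda_1)$, and the weak form of (3) fails. ∎

*Corollary 3.* The subsampled stream $(X_{lw})_l$ is linear Gaussian, with matrix $A^w$ and nonsingular noise covariance. By the Markov property, a batched mechanism induces a causal mechanism for this stream. Its kernels are mixtures of the original kernels, so it is $w\epsilon$-IIL. This gives necessity.

Conversely, track the subsampled stream with budget $w\epsilon$, and estimate $X_{lw+i}$ by $A^i\hat X_{lw}$ for $0\le i<w$. The closed form follows from Corollary 2(a). It decreases in $w$ because $x\mapsto\operatorname{arccosh}(e^x)$ is concave and vanishes at zero. ∎
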